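\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}

\title{Worst-Case Convergence Factors of Heavy-Ball Splitting\\
for $\ell_1$ Least-Squares Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear convergence factor, in the worst case over starting points, of the proximal heavy-ball method on strongly convex $\ell_1$-regularized least-squares problems with rational data. Fix a rational inertia $a\in(0,1/3)$ and a rational stepsize $\gamma$, and impose the usual condition $\gamma L<2(1-a)$. We show that a nonnegative number below $\frac12\min\{\sqrt a,1-3a\}$ is the factor of such a problem if and only if it is the limit of a computable nonincreasing sequence of rationals. The factor can therefore be transcendental, or even uncomputable. For $a=1/6$, no algorithm can distinguish problems on which every run ends in finitely many steps from problems whose factor is $1/5$. The proof shows that the iteration of any ReLU network with rational weights and no biases can be made to govern the tail of \emph{every} run. The problems we construct violate strict complementarity and have $\gamma L>1$. Without inertia the factor is always algebraic.
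\end{abstract}

\section{Introduction}
This paper concerns the sparse least-squares problem
\begin{equation}\label{prb}
\min_{x\in\re^n}\Phi(x)=f(x)+g(x),\qquad
f(x)=\tfrac12\|Ax-b\|_2^2,\quad g(x)=\lambda\|x\|_1 .
\end{equation}
It is the basic model of compressed sensing and sparse regression, and it is usually solved by proximal splitting. \emph{Inertial} methods add a multiple of the previous step to each update \cite{polyak,ipiano,mifb}. On Prob.~(\ref{prb}) the inertial and noninertial methods both converge linearly. An asymptotic comparison between them must therefore be made through the \emph{convergence factor}, the number $q$ in a bound $\|x_k-x^*\|\le Cq^k$.

Two kinds of information on this factor are available. Under strict complementarity the iteration becomes linear after finitely many steps \cite{tao,activity,gipsa}. For constant parameters the factor is then the spectral radius of a matrix. Without that assumption the support of the iterates can in general only be confined between two sets \cite{mirror}, and the factor is bounded from above using local strong convexity \cite{gipsa}, error bounds, or the Kurdyka--{\L}ojasiewicz (KL) inequality \cite{bolte,lipong}.

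Johnstone and Moulin \cite{source} used the KL inequality to obtain finite, linear and sublinear rates for a family of inertial methods. For Prob.~(\ref{prb}) they obtained linear convergence with no complementarity assumption. They observed that inertia appears to improve the factor, and they left its estimation as an open problem. The objective is piecewise quadratic, so one might expect the answer to be an eigenvalue attached to one of the pieces. We show that there is no general formula or algorithm.

{\bf Contributions:} We study the proximal heavy-ball method with constant rational parameters, inertia $0<a<1/3$, and stepsize $\gamma<2(1-a)/L$. Let $q^*$ be its factor, in the worst case over starting points, on a strongly convex problem with rational data. We determine exactly which numbers below
\begin{equation}\label{qbar}
\bar q\triangleq\tfrac12\min\{\sqrt a,\ 1-3a\}
\end{equation}
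occur as $q^*$. They are the nonnegative upper semicomputable numbers. We also show that for each rational $q\in(0,\bar q)$ it is undecidable whether all runs converge finitely or $q^*=q$, even when one of the two is promised (Theorem~\ref{main}). Thus one can compute upper bounds that tend to $q^*$, but one cannot in general know how close they are. Our examples have solution $x^*=0$, violate strict complementarity in every coordinate, and have $\gamma L>1+a$.

The main tool is a realization theorem (Theorem~\ref{realize}). Given a piecewise linear homogeneous map $F$, described by a rational circuit, we build a problem on which every run eventually follows an orbit of $F$. Simulating a computation from one chosen starting point would not suffice, because $q^*$ is a supremum over all runs. The obstacle is that $A^\top A$ is symmetric, so every connection between two coordinates also acts in reverse. Inertia removes this obstacle. It prevents a coordinate that was just active from being reactivated, as the refractory period does in the excitable media of Wiener and Rosenblueth \cite{wiener}.

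The closest earlier results that we know of concern other dynamical systems. Recurrent networks with nonsymmetric weights simulate Turing machines \cite{siegelmann}, and symmetric threshold networks simulate convergent computations of nonsymmetric ones \cite{orponen}. Global stability of saturated linear systems is undecidable \cite{bbkt}, by a reduction from Hooper's theorem on Turing machines started in arbitrary configurations \cite{hooper}. Hochman and Meyerovitch \cite{hochman} proved that the entropies of multidimensional shifts of finite type are the nonnegative upper semicomputable numbers. Our characterization is modeled on theirs, and Sec.~\ref{secGrowth} borrows ideas from \cite{siegelmann,hooper,hochman}.

{\bf Notation:} We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $\one$ for the vector of ones. The operations $z_+\triangleq\max\{z,0\}$ and $\clip_t(z)\triangleq\max\{-t,\min\{z,t\}\}$, as well as inequalities between vectors, are taken entrywise. The $l$-th iterate of a map $F$ is $F^l$.

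\section{Mathematical Background}
A real number is \emph{upper semicomputable} if it is the limit of a nonincreasing sequence of rationals generated by an algorithm. Every computable number has this property. So does the uncomputable number $1-\sum_{i\in\mathcal H}3^{-i}$, where $\mathcal H\subset\{1,2,\ldots\}$ indexes the Turing machines that halt on a blank tape.

\begin{definition}
A \emph{circuit of size at most $N$} is a list of at most $N$ functions on $\re^d$ that begins with the coordinate functions. Each later function is either the positive part of an earlier one, or a linear combination of earlier ones with rational coefficients in $[-N,N]$. A map whose components appear in the list is also called a circuit. For a circuit $F:\re^d\to\re^d$ we define the \emph{growth rates}
\[
r(F,v)\triangleq\limsup_{l\to\infty}\|F^l(v)\|^{1/l},
\qquad r(F)\triangleq\sup_{v\in\re^d} r(F,v).
\]
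\end{definition}

Circuits are ReLU networks without biases. They are continuous and satisfy $F(tv)=tF(v)$ for $t\ge0$. The operations $\max$, $\min$, $\|\cdot\|$ and $(t,z)\mapsto\clip_t(z)$ are circuits. Note that the size bounds the magnitudes of the coefficients but not their denominators.

We fix rational numbers $a\in(0,1/3)$ and $\gamma>0$. By an \emph{instance} we mean a problem satisfying the following assumption.

{\bf Assumption 1.} The data $A$, $b$ and $\lambda>0$ of Prob.~(\ref{prb}) are rational, $A$ has full column rank, and the largest eigenvalue $L$ of $A^\top A$ satisfies $\gamma L<2(1-a)$.

Every instance has a unique solution $x^*$.

\section{The Inertial Algorithm}
\begin{algorithm}[h]
\caption{Proximal heavy-ball method}
\begin{algorithmic}
\REQUIRE $x_{-1},x_0\in\re^n$
\FOR{$k=0,1,2,\ldots$}
\STATE $x_{k+1}=\prox_{\gamma g}\big(x_k+a(x_k-x_{k-1})-\gamma\nabla f(x_k)\big)$
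\ENDFOR
\end{algorithmic}
\end{algorithm}

For Prob.~(\ref{prb}) the proximal operator is soft-thresholding, $\prox_{\gamma g}(z)=z-\clip_{\gamma\lambda}(z)$. Algorithm~1 is iPiano \cite{ipiano} with constant parameters. Its update is the one-step case of the multi-step scheme of \cite{mifb,source}, with no extrapolation inside the gradient. The stepsize range in Assumption~1 is that of \cite[Thm.~1]{gipsa}, which \cite{source} uses for convex problems.

A sequence generated by Algorithm~1, in exact arithmetic, is a \emph{run}. It starts \emph{from rest} if $x_{-1}=x_0$, and it \emph{terminates} if $x_k=x^*$ for all large $k$. Its \emph{rate} is $\limsup_k\|x_k-x^*\|^{1/k}$. The \emph{convergence factor} $q^*$ of an instance is the supremum of the rates of its runs. Equivalently, $q^*$ is the infimum of the numbers $q>0$ such that every run satisfies $\|x_k-x^*\|=O(q^k)$.

\section{Convergence Factor Analysis}
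We first recall a convergence result, which is a special case of \cite[Thm.~1]{gipsa}.

\begin{thm}\label{known}
Let $f:\re^n\to\re$ be convex with $L$-Lipschitz gradient, let $g$ be proper, closed and convex, and suppose $f+g$ has a minimizer. If $0\le a<1$ and $0<\gamma L<2(1-a)$, then every run of Algorithm~1 converges to a minimizer.
\end{thm}

Our result rests on the next two theorems, which are proved in Secs.~\ref{secRealize} and~\ref{secGrowth}. The first represents $v\in\re^d$ by the nonnegative vector
\[
E(v)\triangleq\big(3\|v\|\one+v,\ 3\|v\|\one-v\big)\in\re^{2d},
\]
whose entries lie between $2\|v\|$ and $4\|v\|$.

\begin{thm}\label{realize}
Given a rational $q\in(0,\bar q)$ and an integer $N$, one can compute an integer $P$ with the following property. From any circuit $F:\re^d\to\re^d$ of size at most $N$ one can compute an instance with $x^*=0$ such that:
\begin{enumerate}[(i)]
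\item For every run there are $k_0$ and $v\in\re^d$ with
\begin{equation}\label{tail}
x_{k_0+lP}=q^{lP}\big(E(F^l(v)),0\big)\qquad\text{for all }l\ge0 .
\end{equation}
The rate of the run is $q\,r(F,v)^{1/P}$, and the run terminates if the orbit of $v$ reaches $0$.
\item For every $v'\in\re^d$, some run from rest satisfies (\ref{tail}) with $v$ a positive multiple of $F(v')$.
\end{enumerate}
In particular $q^*=q\,r(F)^{1/P}$.
\end{thm}

\begin{thm}\label{growth}
\leavevmode
\begin{enumerate}[(i)]
\item From a Turing machine $M$ one can compute a circuit $F$ as follows. If $M$ halts on a blank tape, every orbit of $F$ reaches $0$. Otherwise $r(F)=1$, and some orbit has this growth rate.
\item Let $\rho\in(0,1)$ be upper semicomputable. There is an $N$ such that, for every rational $w\in(0,1]$, some circuit $F$ of size at most $N$ satisfies $\{r(F,v)\}_v=\{0\}\cup[w,w^{1-\rho}]$.
\end{enumerate}
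\end{thm}

We can now describe the convergence factors. Recall $\bar q$ from (\ref{qbar}).

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}[(a)]
\item The convergence factor of every instance is upper semicomputable.
\item Every upper semicomputable number in $[0,\bar q)$ is the convergence factor of an instance.
\item Fix a rational $q\in(0,\bar q)$. From a Turing machine $M$ one can compute an instance on which every run terminates if $M$ halts on a blank tape, and $q^*=q$ otherwise.
\end{enumerate}
In (b) and (c) the factor is attained by a run from rest.
\end{thm}

\begin{proof}
Statement (c) follows by applying Theorem~\ref{realize} to the circuit of Theorem~\ref{growth}(i). It also gives the value $0$ in (b).

For (b), let $q\in(0,\bar q)$ be upper semicomputable and choose rationals $0<q_0<q<q_1<\bar q$. Then $\rho\triangleq\log(q/q_0)/\log(q_1/q_0)$ lies in $(0,1)$ and is upper semicomputable. Take $N$ from Theorem~\ref{growth}(ii), and take $P$ from Theorem~\ref{realize} for $q_1$ and $N$. Now set $w=(q_0/q_1)^P$. The resulting instance has
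\[
q^*=q_1w^{(1-\rho)/P}=q_0^{1-\rho}q_1^{\rho}=q .
\]
In both constructions $r(F)$ is attained. Since $r(F,tF(v'))=r(F,v')$ for $t>0$, Theorem~\ref{realize}(ii) gives a run from rest with rate $q^*$.

For (a), put $z^*\triangleq x^*-\gamma\nabla f(x^*)$ and
\begin{equation}\label{defV}
V\triangleq(1+a)I-\gamma A^\top A .
\end{equation}
Let $\cK=\prod_i\cK_i$, where $\cK_i$ is $\re$ if $|z_i^*|>\gamma\lambda$, is $\{0\}$ if $|z_i^*|<\gamma\lambda$, and is $\pm[0,\infty)$ if $z_i^*=\pm\gamma\lambda$. When the errors $e_k\triangleq x_k-x^*$ are small, the update is exactly
\begin{equation}\label{local}
e_{k+1}=\proj_{\cK}(Ve_k-ae_{k-1}).
\end{equation}
The map $T:(e_k,e_{k-1})\mapsto(e_{k+1},e_k)$ is a circuit. By Theorem~\ref{known}, every run eventually follows an orbit of $T$. Moreover (\ref{local}) is Algorithm~1 for minimizing $\frac12\|Ae\|_2^2$ over $\cK$. So every orbit of $T$ is bounded, and a small multiple of it is the error sequence of a run. Hence $q^*=r(T)$.

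Let $t_k\triangleq\max_{\|z\|=1}\|T^k(z)\|$. We use the standard identity $r(T)=\inf_k t_k^{1/k}$ (cf.~\cite{nussbaum}), whose proof is short. Since $t_{k+l}\le t_kt_l$, we have $r(T)\le\lim_k t_k^{1/k}=\inf_kt_k^{1/k}$. Conversely let $r>r(T)$. Each unit vector $z$ satisfies $\|T^k(z)\|<r^k$ for some $k\ge1$, and by compactness $k$ can be taken bounded. Cutting an orbit into such blocks gives $t_k=O(r^k)$, which proves the identity. Each $t_k$ is a rational number that can be computed by finitely many linear programs. This proves (a).
\end{proof}

\section{Realization of a Circuit by the Iterates}\label{secRealize}
In this section we prove Theorem~\ref{realize}. The letter $C$ denotes constants that can be computed from $N$.

\subsection{One Positive Weight per Row}
\begin{lemma}\label{oneparent}
Let $G:\re^m\to\re^m$ be a circuit, and let $c$ be a positive integer with $0\le G(u)\le cu$ for all $u\ge0$. One can compute rational matrices $W_1,\ldots,W_h$, each with at most one positive entry in every row, such that
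\[
G(u)=\big(W_h(\cdots(W_1u)_+\cdots)_+\big)_+\qquad\text{for all }u\ge0 .
\]
The number, dimensions and entries of the matrices are bounded by a computable function of $c$ and the size of $G$.
\end{lemma}

\begin{proof}
All functions are restricted to $u\ge0$. Call each coordinate $u_i$ a \emph{unit}. Call $(c_0\alpha_0-\sum_{l\ge1}c_l\alpha_l)_+$ a unit whenever the $\alpha_l$ are units and the $c_l\ge0$ are rational. Expressions $\sum_i\alpha_i-\sum_j\beta_j$ whose terms are units are closed under rational linear combinations.

We claim that the positive part of such an expression is a sum of units. For each pair $(i,j)$ in turn, replace $(\alpha_i,\beta_j)$ by $((\alpha_i-\beta_j)_+,(\beta_j-\alpha_i)_+)$. This preserves the expression and increases no term. At the end $\alpha_i\beta_j=0$ for all $i,j$. At each point one of the two sums therefore vanishes, and the positive part is $\sum_i\alpha_i$.

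By induction along the circuit, each $G_i$ is such an expression. The nonnegative function $cu_i-G_i(u)$ is then a sum $\sum_l\alpha_l$ of units, so $G_i(u)=(cu_i-\sum_l\alpha_l)_+$ is a unit. Let each matrix but the last copy the units built so far and append the next one, and let $W_h$ select $G_1,\ldots,G_m$. The number of operations and the magnitudes of the coefficients are bounded in terms of $c$ and the size of $G$.
\end{proof}

Let $m=2d$. For $u=(u',u'')\in\re^d\times\re^d$ define
\[
D(u)\triangleq\clip_{\min_iu_i}\big(\tfrac12(u'-u'')\big),\qquad G\triangleq E\circ F\circ D .
\]
For $u\ge0$ we have $0\le G_i(u)\le4\|F(D(u))\|\le C\|D(u)\|\le Cu_i$. Let $W_1,\ldots,W_h$ be given by Lemma~\ref{oneparent} for this $G$.

Next put $\tau\triangleq1/(72m)$, $H\triangleq I-\tau\one\one^\top$ and $\Pi(u)\triangleq(Hu)_+$. We will use the identity
\begin{equation}\label{decode}
D\big(\Pi^{12}(E(v)-t\one)\big)=v\qquad\text{for }0\le t\le\tfrac12\|v\| .
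\end{equation}
Indeed $\one^\top E(v)=3m\|v\|$, so each application of $\Pi$ subtracts a common amount, at most $\|v\|/24$, from all entries. The entries stay at least $\|v\|$ and their differences are unchanged.

\subsection{The Instance}
Fix a rational $p\in(q,\bar q)$. For a large integer $P$ put
\[
\eta\triangleq P^{-2},\qquad\epsilon\triangleq P^{-5},\qquad J\triangleq12+h .
\]
The coordinates of $\re^n$, which we call \emph{nodes}, are divided into layers $\cL_0,\ldots,\cL_{P-1}$ with indices modulo $P$. Two layers are \emph{adjacent} if their indices differ by $\pm1$. We define a symmetric matrix $V$. Its block with rows in $\cL_{j+1}$ and columns in $\cL_j$ is $B_j$, where
\begin{align*}
&B_2=\epsilon\begin{pmatrix}H\\H\end{pmatrix},\quad B_3=\epsilon\begin{pmatrix}H&0\end{pmatrix},
\quad B_j=\epsilon H&&\text{for the other }0\le j<12,\\
&B_j=\epsilon W_{j-11}&&\text{for }12\le j<J,\\
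&B_j=pI&&\text{for }J\le j<P-1,\\
&B_{P-1}=p'I,\quad p'\triangleq q^P\epsilon^{-J}p^{-(P-J-1)}.
\end{align*}
Every entry of $V$ outside these blocks and their transposes equals $-\eta$. This includes the entries within a layer. The layers $\cL_0,\ldots,\cL_{12}$ have $m$ nodes each, except that $\cL_3$ has $m$ \emph{main} nodes and $m$ \emph{spare} nodes. The first twelve blocks will remove unwanted activity, the next $h$ compute $G$, and the others set the rate.

We have $J\le C$, $n\le CP$, $q<p$ and $2p<\min\{\sqrt a,1-3a\}$. Hence the following hold once $P$ exceeds a bound computable from $a$, $q$ and $N$:
\begin{gather}
p'\le p,\qquad 2\epsilon\le\eta^2,\qquad4\epsilon\le\eta\tau,\label{small}\\
\sum_\mu(V_{\nu\mu})_+\le2p+C\epsilon\le\sqrt a,\qquad
\sum_\mu|V_{\nu\mu}|\le2p+C\epsilon+CP\eta<1-3a\quad\text{for all }\nu.\label{rows}
\end{gather}
A few more requirements of the same kind appear in Sec.~\ref{secFinish}.

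By (\ref{rows}), the spectral norm of $V$ is less than $1-3a$. So $((1+a)I-V)/\gamma$ is a rational positive definite matrix. Write it as $A^\top A$ with $A$ rational, using an $LDL^\top$ factorization and writing each pivot as a sum of four rational squares. Set $\lambda=1$ and $b=A(A^\top A)^{-1}\one$. Then (\ref{defV}) holds and $\gamma L<2(1-a)$, so this is an instance. Since $\nabla f(0)=-\one$, its solution is $x^*=0$.

The update is $x_{k+1}=\prox_{\gamma g}(Vx_k-ax_{k-1}+\gamma\one)$. Whenever $\|x_k\|,\|x_{k-1}\|\le\gamma$, it becomes
\begin{equation}\label{relu}
x_{k+1}=(Vx_k-ax_{k-1})_+ ,
\end{equation}
and then $\|x_{k+1}\|\le\gamma$ as well. By Theorem~\ref{known}, every run is eventually nonnegative and obeys (\ref{relu}).

\subsection{Every Run Terminates or Becomes a Pulse}
Consider any sequence $x_k\ge0$, $k\ge-1$, that obeys (\ref{relu}) for $k\ge0$. By (\ref{rows}),
\begin{equation}\label{monotone}
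\|x_{k+1}\|\le\|x_k\|\qquad\text{for }k\ge0 .
\end{equation}
We say that there is a \emph{forward pulse} on $\cL_j$ at time $k\ge1$ if $x_k$ vanishes outside $\cL_j$ and $x_{k-1}$ vanishes on $\cL_{j+1}$. A \emph{backward pulse} is defined in the same way with $\cL_{j-1}$ in place of $\cL_{j+1}$.

\begin{lemma}\label{pulse}
\leavevmode
\begin{enumerate}[(i)]
\item A forward pulse on $\cL_j$ with values $u$ is followed by a forward pulse on $\cL_{j+1}$ with values $(B_ju)_+$.
\item If $x_k\ne0$ for all $k\ge0$, then there is a forward pulse at some time.
\end{enumerate}
\end{lemma}

\begin{proof}
Call nodes $\mu,\nu$ \emph{neighbors} if $V_{\mu\nu}>0$. A node of $\cL_j$ has at most one neighbor in $\cL_{j-1}$, its \emph{parent}. Its other neighbors lie in $\cL_{j+1}$. A node $\nu$ is \emph{active} at time $k$ if $x_k(\nu)>0$. If $\nu$ is active at time $k+1\ge1$, then some neighbor is active at time $k$. Choose a neighbor $\mu$ with $x_k(\mu)$ largest, and call it the \emph{cause} of $\nu$ at time $k+1$.

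The following rule is where inertia enters.
\begin{equation}\tag{R}
\text{If $\mu$ is the cause of $\nu$ at time $k+1\ge2$, then $\nu$ is not the cause of $\mu$ at time $k$.}
\end{equation}
Otherwise (\ref{rows}) would give $x_k(\mu)\le\sqrt a\,x_{k-1}(\nu)$, and then
\[
0<x_{k+1}(\nu)\le\sqrt a\,x_k(\mu)-a\,x_{k-1}(\nu)\le0 .
\]

In a forward pulse on $\cL_j$ at time $k$, the cause of every active node is its parent. At time $k+1$ only $\cL_{j-1}$ and $\cL_{j+1}$ can be active, and (R) excludes $\cL_{j-1}$. Since $x_{k-1}$ vanishes on $\cL_{j+1}$, the new values there are $(B_ju)_+$. This proves (i). We prove (ii) in four steps.

{\bf Step 1: the activity visits $\cL_8$.} Take an active node at time $2P+1$ and trace its causes back to time $1$. Read forward in time, this is a walk of $2P$ steps between neighbors, and by (R) it never retraces the edge it has just used. A step from $\cL_j$ to $\cL_{j+1}$ cannot be followed by a step back to $\cL_j$, because parents are unique. So the walk changes direction at most once. It therefore makes $P$ consecutive steps in one direction, and some node of $\cL_8$ is active at a time $k\ge1$.

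{\bf Step 2: distant activity disappears.} Let $s$ be the maximum of $x_{k-1}$ on $\cL_7\cup\cL_9$, and let $s'$ be its maximum elsewhere. Since a node of $\cL_8$ is active at time $k$, we have $2\epsilon s-\eta s'>0$. A node $\nu$ outside $\cL_6\cup\cL_8\cup\cL_{10}$ has weight $-\eta$ to all of $\cL_7\cup\cL_9$. By (\ref{small}) and (\ref{rows}),
\[
(Vx_{k-1})(\nu)\le s'-\eta s\le(2\epsilon/\eta-\eta)s\le0 .
\]
Thus $x_k$ is supported in $\cL_6\cup\cL_8\cup\cL_{10}$.

{\bf Step 3: a pulse forms.} Suppose $x_t$ is supported in $\cL_5\cup\cdots\cup\cL_{11}$. Call a layer \emph{strong} at time $t$ if it contains an entry of at least $\tau\|x_t\|/2$. We make two observations.

First, a layer active at time $t+1$ is adjacent to every layer that is strong at time $t$. Indeed, on any other layer $Vx_t$ is at most $(2\epsilon-\eta\tau/2)\|x_t\|\le0$.

Second, the cause $\mu$ of a node $\nu$ at time $t+1$ lies in a strong layer. By the first observation, the largest entry of $x_t$ is in a layer adjacent to that of $\nu$. The form of $H$ then gives $0<(Vx_t)(\nu)\le\epsilon(2x_t(\mu)-\tau\|x_t\|)$.

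If two layers are strong at time $k$, then $x_{k+1}$ is supported in a single layer, $\cL_7$ or $\cL_9$. So at some time $t\in\{k,k+1\}$ there is exactly one strong layer $\cL_j$, with $6\le j\le10$. At time $t+1$ all active nodes lie in $\cL_{j-1}\cup\cL_{j+1}$ and have their causes in $\cL_j$. Each of these nodes has only one neighbor in $\cL_j$, so (R) shows that $\cL_j$ is inactive at time $t+2$. Now apply the first observation at time $t+1$. If $\cL_{j+1}$ is strong then, there is a forward pulse on $\cL_{j+2}$ at time $t+2$. Otherwise there is a backward pulse on $\cL_{j-2}$, where $4\le j-2\le8$.

{\bf Step 4: a backward pulse dies.} Each main node of $\cL_3$, and each node of $\cL_4,\ldots,\cL_8$, has exactly one neighbor in the next layer. The proof of (i) therefore applies with the direction reversed. The pulse moves down to $\cL_3$, where the spare nodes stay inactive, and then to $\cL_2$. Suppose it has values $u$ on $\cL_2$ at time $t$. The causes of its active nodes are main nodes of $\cL_3$.

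At time $t+1$ the main nodes of $\cL_3$ are inactive by (R). The layer $\cL_1$ and the spare nodes both take the values $u'=(\epsilon Hu)_+$, and all other nodes are inactive. At time $t+2$ only $\cL_0$ and $\cL_2$ can be active. Rule (R) excludes $\cL_2$. Because of the spare nodes, $Vx_{t+1}$ is at most $(\epsilon-\eta)\|u'\|\le0$ on $\cL_0$. Hence $x_{t+2}=0$, contrary to the hypothesis. The pulse found in Step~3 must be a forward pulse.
\end{proof}

\subsection{Proof of Theorem~\ref{realize}}\label{secFinish}
A terminating run satisfies (\ref{tail}) with $v=0$. By (\ref{monotone}) and Lemma~\ref{pulse}, every other run eventually becomes a forward pulse and remains one. If the pulse has values $u$ on $\cL_0$, then $P$ steps later it is back on $\cL_0$ with values
\begin{equation}\label{lap}
\epsilon^Jp^{P-J-1}p'\,G(\Pi^{12}(u))=q^PE\big(F(D(\Pi^{12}(u)))\big).
\end{equation}
After one full lap its values therefore have the form $E(v)$. By (\ref{decode}), each further lap replaces $E(v)$ by $q^PE(F(v))$. This proves (\ref{tail}). The claims on the rate and on termination follow from (\ref{monotone}) and $2\|v\|\le\|E(v)\|\le4\|v\|$.

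For (ii), scale $v'$ so that $4\|v'\|\le\gamma$. Let $x_{-1}=x_0$ equal $E(v')$ on $\cL_J$ and zero elsewhere. The whole run then obeys (\ref{relu}). The iterate $x_1$ equals $pE(v')$ on $\cL_{J+1}$, is at most $C\epsilon\|v'\|$ on $\cL_{J-1}$, and vanishes elsewhere. So $x_2$ can be nonzero on only three layers, where $Vx_1-ax_0$ is
\begin{align*}
&\text{at most }(C\epsilon^2-2p\eta)\|v'\|&&\text{on }\cL_{J-2},\\
&\text{at most }(C\epsilon^2-2(a-p^2))\|v'\|&&\text{on }\cL_J,\\
&\text{equal to }p^2(E(v')-t\one),\quad 0\le t\le C\eta\epsilon p^{-2}\|v'\|,&&\text{on }\cL_{J+2}.
\end{align*}
For large $P$ the first two bounds are nonpositive and $t\le\|v'\|/2$. Hence there is a forward pulse at time $2$. It reaches $\cL_0$ as a positive multiple of $E(v')-t\one$. By (\ref{decode}) and (\ref{lap}), one lap later it is a positive multiple of $E(F(v'))$. This proves (ii). \qed

\section{Growth Rates of Circuits}\label{secGrowth}
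In this section we prove Theorem~\ref{growth}. We first convert programs into circuits, and then write a program whose behavior is controlled from every initial configuration.

\subsection{Stack Programs}
A \emph{stack program} has a finite control, finitely many stacks, and finitely many real registers with values in $[0,1]$. Each stack holds an infinite word over a finite alphabet. The control state and the top symbols of the stacks form the \emph{view}. The view either aborts the execution or selects an instruction.

An instruction changes the control state, replaces the top symbol of each stack by a finite word (possibly empty), and applies a rational affine map to the registers. It may test finitely many nonstrict rational affine inequalities in the registers. It aborts if a test fails or a register would leave $[0,1]$. Each instruction also has a rational \emph{gain} in $(0,1]$. The \emph{mean gain} of an infinite execution is the upper limit of the geometric means of its first $l$ gains. Executions may start in any configuration.

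\begin{lemma}\label{compile}
From a stack program one can compute a circuit $F$ whose orbits either reach $0$ or have growth rate equal to the mean gain of an infinite execution. Every such mean gain occurs as a growth rate. The size of $F$ has a bound that does not depend on the gains.
\end{lemma}

\begin{proof}
Treat the control state as the top symbol of one more stack. Use a common alphabet $\{0,\ldots,K-1\}$, and abort on unexpected symbols. We use the Cantor set encoding of stacks, as in \cite{siegelmann}. Put $\psi_\sigma(\xi)\triangleq(2\sigma+\xi)/(2K)$ and encode the word $\sigma_1\sigma_2\cdots$ by $\sum_i2\sigma_i(2K)^{-i}$. Pushing $\sigma$ applies $\psi_\sigma$, and popping it applies $\psi_\sigma^{-1}$. The intervals $\psi_\sigma([0,1])$ are at distance at least $1/(2K)$ from each other.

Each view $\omega$ that selects an instruction defines a rational polytope $\mathcal D_\omega$ in the unit cube. It consists of the points whose stack coordinates lie in the intervals named by $\omega$ and whose registers do not cause an abort. The instruction is an affine map $\Lambda_\omega$ from $\mathcal D_\omega$ into the cube.

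Every infinite execution gives an infinite orbit in $\bigcup_\omega\mathcal D_\omega$. Conversely, take such an orbit and pop each initial stack coordinate for as long as it lies in one of the intervals. If this stops after finitely many symbols, the orbit never exposes the remainder, and we may complete the word arbitrarily. We obtain an infinite execution with the same instructions.

We now make the maps homogeneous. The cone $\mathcal C_\omega\triangleq\{(c,cz):c\ge0,\ z\in\mathcal D_\omega\}\cup\{0\}$ is defined by $c\ge0$ and the homogenized inequalities of $\mathcal D_\omega$. Let $\delta_\omega(v)$ be the sum of the violations of these inequalities at $v$, and let $\delta\triangleq\min_\omega\delta_\omega$. Let $T_\omega$ be the linear map with $T_\omega(c,cz)=w_\omega(c,c\Lambda_\omega(z))$, where $w_\omega$ is the gain. Put
\[
F_0(v)\triangleq\sum_\omega\clip_{(\|v\|-2K\delta_\omega(v))_+}(T_\omega v).
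\]
On $\mathcal C_\omega$ we have $\|v\|=c$ and $\|T_\omega v\|=w_\omega c\le c$. Also $\delta_{\omega'}(v)\ge c/(2K)$ there for $\omega'\ne\omega$. Hence $F_0=T_\omega$ on $\mathcal C_\omega$. Finally add a scalar coordinate $s$ and define
\[
F(v,s)\triangleq\Big(\clip_{(\|v\|-|s|)_+}(F_0(v)),\ \ 2\min\{|s|+\delta(v),\|v\|\}\Big).
\]
Then $F(v,0)=(T_\omega v,0)$ for $v\in\mathcal C_\omega$, and $F(0,s)=0$. The norm $\|v\|$ never increases along an orbit. If $v\ne0$ and $|s|+\delta(v)>0$ at some step, then $s$ becomes positive. From then on $s$ at least doubles until $s\ge\|v\|$, and two steps later the orbit is at $0$.

Thus the orbits that avoid $0$ are exactly the lifts of infinite orbits in $\bigcup_\omega\mathcal D_\omega$. Their norms are a constant times the products of the gains. The gains enter $F$ only as factors in $(0,1]$ in the coefficients of $T_\omega$, which gives the bound on the size.
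\end{proof}

\subsection{Simulation from Every Configuration}
Let $M$ be a Turing machine whose transitions may print $0$, $1$ or $\$$. We keep its state in the finite control and its tape on two stacks, one for each side of the head. There is also a log stack, and there are two registers $\phi$ and $y$. The register $\phi$ never changes. Each of the following operations takes a bounded number of instructions.
\begin{itemize}
\item \textsc{Open} logs the current state of $M$, pushes a marker on both tape stacks, and puts $M$ in its initial state.
\item \textsc{Step} performs one transition and logs the state and top symbols that it read. A marker is read as blank tape and is not removed. Printing a bit $\beta$ sets $y\leftarrow(y+\beta)/2$. Printing $\$$ tests $\phi\le y$. If $M$ has halted, \textsc{Step} aborts.
\item \textsc{Undo} pops the log and inverts the logged operation, including its effect on $y$. It aborts if this is impossible.
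\end{itemize}
We say that $(\phi,y)$ \emph{passes $l$ steps} if \textsc{Open} followed by $l$ \textsc{Step}s does not abort when the registers start at these values. This does not depend on the earlier contents of the stacks.

An arbitrary configuration need not come from an \textsc{Open}. To force new simulations we use nested calls, following the idea of Hooper \cite{hooper}; see also \cite{kari}. Take two more stacks $S,S'$ over $\{1,\#\}$, and write $|S|\in\{0,1,\ldots,\infty\}$ for the number of leading ones of $S$. The program consists of the recursive procedure $X(S,S')$:
\begin{enumerate}
\item Push $\#$ on $S'$; \textsc{Open}.
\item While $|S|>0$: call $X(S',S)$; move a $1$ from $S$ to $S'$; \textsc{Step}.
\item While $|S'|>0$: move a $1$ from $S'$ to $S$; \textsc{Undo}; call $X(S',S)$; abort if $|S|=0$.
\item Pop $\#$ from $S'$; \textsc{Undo}; return.
\end{enumerate}
A move or pop aborts if the required symbol is not on top. A call pushes its line number on a return stack, and a return pops it. Both exchange the roles of $S$ and $S'$, which are recorded in the finite control.

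\begin{lemma}\label{hooper}
\leavevmode
\begin{enumerate}[(i)]
\item If $(\phi,y)$ passes $l$ steps for all $l$ and all $y\in[0,1]$, there is an infinite execution with register value $\phi$.
\item If there is an infinite execution with register value $\phi$, then for each $l$ there is a $y\in[0,1]$ such that $(\phi,y)$ passes $l$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{order} of a call $X(S,S')$ is $|S|$ at entry. A call of finite order $l$ makes calls of orders $0,\ldots,l-1$ in line 2, and of orders $l-1,\ldots,0$ in line 3. By induction on $l$, it either aborts or returns with the stacks, the registers and the state of $M$ restored. In line 2 it simulates the first $l$ transitions of $M$ from a blank tape. It can abort only in a \textsc{Step} of this simulation or of a nested one. A call of infinite order makes calls of finite order only, and it simulates $M$ forever unless such a \textsc{Step} aborts. Starting with a call of infinite order proves (i).

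For (ii) it suffices to show that the orders of the calls entered during an infinite execution have no finite bound. Suppose they are all at most $l$. Then all these calls return.

Consider the call in progress at the start of the execution, and the chain of its callers recorded on the initial return stack. Each of them eventually returns. Indeed, its successive subcalls have orders in $\{0,\ldots,l\}$ that increase in line 2 and decrease in line 3, so both loops end. Let $l_i$ be the value of $|S|$ when the $i$-th of these calls returns.

Call $i+1$ then resumes with the roles exchanged, so $|S'|=l_i$. Since it does not abort, $|S|\ge1$ at this moment, whether it resumes in line 2 or in line 3. If $l_i\ge1$, it later enters a subcall of order at least $l_i-1$ in line 3. Hence $l_i\le l+1$ for all $i$. On the other hand, moves and completed subcalls preserve $|S|+|S'|$, and line 3 ends with $|S'|=0$. Hence $l_{i+1}\ge l_i+1$ for all $i$, a contradiction.
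\end{proof}

\subsection{Proof of Theorem~\ref{growth}}
For (i), let $M$ print nothing and let all gains be $1$. By Lemma~\ref{hooper}, an infinite execution exists if and only if $M$ does not halt. Lemma~\ref{compile} gives the circuit.

For (ii), choose a computable sequence of dyadic rationals $\rho_i\in[\rho,1)$ that tends to $\rho$. Write $\rho_i$ with at least $i$ binary digits. For $i=1,2,\ldots$, let $M$ print these digits from least to most significant, followed by $\$$. Whatever the initial value of $y$, at the $i$-th test we have $\rho_i\le y\le\rho_i+2^{-i}$. By Lemma~\ref{hooper}, there is an infinite execution with register value $\phi$ if and only if $0\le\phi\le\rho$.

It remains to turn $\phi$ into a frequency, so that the machine eliminates the frequencies that are too large, as in \cite{hochman}. Add a register $e$ and a stack of bits. Every instruction now also pops a bit $\beta$ from this stack, sets $e\leftarrow e+\phi-\beta$, and has gain $w^{1-\beta}$.

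For each $\phi\in[0,1]$ some sequence of bits keeps $e$ in $[0,1]$: take $\beta=1$ exactly when $e+\phi\ge1$. So the values of $\phi$ that admit infinite executions are unchanged. In any infinite execution, the sum of the first $l$ bits differs from $l\phi$ by at most $1$, so the mean gain is $w^{1-\phi}$. The mean gains thus fill the interval $[w,w^{1-\rho}]$. The program depends on $w$ only through its gains, and Lemma~\ref{compile} completes the proof. \qed

\section{Examples and Scope}

\subsection{Inertia $1/6$}
For $a=1/6$ we have $\bar q=1/(2\sqrt6)>1/5$. By Theorem~\ref{main}(b), there are instances whose factors are exactly
\[
\frac1{2\pi}\qquad\text{and}\qquad\frac15\Big(1-\sum_{i\in\mathcal H}3^{-i}\Big).
\]
The digits of the second factor determine which Turing machines halt. By Theorem~\ref{main}(c), no algorithm estimates $q^*$ on all instances with an error below $1/10$.

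These problems are well conditioned. By (\ref{rows}), the spectrum of $\gamma A^\top A$ lies in $(2/3,5/3)$, so its condition number is below $5/2$. The conclusions also carry over to function values. On these instances $\Phi(x)-\Phi(x^*)=\frac12\|Ax\|_2^2$ for $x\ge0$, so the factor of $\Phi(x_k)-\Phi(x^*)$ is $(q^*)^2$.

\subsection{When the Factor Is Algebraic}
Two routine arguments show that inertia is needed, and that the range in Theorem~\ref{main}(b) cannot be all of $[0,1)$ when $\gamma L$ is bounded away from $2(1-a)$. Both use the local recursion (\ref{local}).

First let $a=0$ and $\gamma L<2$. Let $\varsigma$ be the maximum of $\langle u,Vu'\rangle$ over $u,u'\in\cK$ with $\|u\|_2,\|u'\|_2\le1$. Then $\|e_{k+1}\|_2\le\varsigma\|e_k\|_2$ for $e_k\in\cK$. If $\varsigma>0$, a maximizing pair satisfies $\proj_\cK(Vu)=\varsigma u'$ and $\proj_\cK(Vu')=\varsigma u$. So $q^*=\varsigma$, which is algebraic and computable by the Tarski--Seidenberg theorem.

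Next let $a>0$, and let $r_0\in(0,1)$ be the positive root of $r^2+(1+a-\gamma L)r=3a$. Suppose $q^*>r_0$, and let $\vartheta$ be the maximum of $\langle u,Vu\rangle$ over $u\in\cK$ with $\|u\|_2=1$. We claim that $q^*$ is the larger root $r_1$ of $r^2-\vartheta r+a$.

For $r\in(r_0,q^*)$, the sequence $u_k=e_k/r^k$ follows Algorithm~1 on $\cK$ with unit stepsize, inertia $a'=a/r^2$ and Hessian $Q=(1+a')I-V/r$. The condition $r>r_0$ says that $Q\prec2(1-a')I$. The usual Lyapunov function $\langle u_k,Qu_k\rangle+a'\|u_k-u_{k-1}\|_2^2$ is then nonincreasing, as in \cite{ipiano}. If $r^2-\vartheta r+a>0$, this bounds $u_k$ for every run and contradicts $r<q^*$. So the roots are real and positive, and $q^*\le r_1$. Conversely, if $u$ attains $\vartheta$, then $Vu-\vartheta u$ is normal to $\cK$ at $u$, and $e_k=r_1^ku$ solves (\ref{local}). Hence $q^*=r_1$.

Our construction has $V_{\nu\nu}=-\eta$, and therefore $\gamma L>1+a$. We have not proved an analogue of Theorem~\ref{main}(b) or (c) for $\gamma\le1/L$, or for methods that extrapolate inside the gradient.

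\end{document}
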